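\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Pt}{P_{\rm turbo}}
\newcommand{\Pm}{P_{\rm MAP}}

\begin{document}

\title{Turbo codes with a random interleaver:\\ the gap to capacity of the iterative decoder.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider turbo codes made of two identical systematic convolutional encoders and a uniformly random interleaver, used on binary memoryless symmetric channels. The block length tends to infinity before the number of iterations. We prove that, for a fixed number of inputs and outputs per time step, turbo decoding cannot approach capacity: there is a positive gap which is uniform in the generator polynomials, the memory and the channel. For the classical recursive codes of rate $1/3$ we give an explicit, very small, value. These codes do approach capacity in bit error probability under optimal decoding, as the free distance of the encoder grows. The gap of the turbo decoder can be made arbitrarily small by increasing the number of inputs.
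\end{abstract}

\section{Introduction.}

Turbo codes \cite{BGT} work close to the Shannon limit, but in every computed example a gap remains. On the erasure channel, for instance, the rate $1/3$ code with four-state encoders is decoded iteratively up to erasure probability $0.6428$, against a limit of $2/3$ \cite{Qiu}. The encoder is specified by polynomials of arbitrary degree, so no search can tell whether a better choice would close the gap. We prove that none does.

Montanari \cite{Mon}, following \cite{MS}, studied turbo codes as two spin chains coupled by a random permutation. He wrote down the recursion for the distribution of the decoder's messages, and found that the stability of the no-error phase is decided by excitations in which two information bits are flipped. For one of the two codes that were simulated, the decoder did not reach this threshold. He left open whether the cause lies in the code or in a decoder trapped in a local minimum. We study the same recursion, uniformly over all encoders.

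Let us fix the model. An \emph{encoder} with $k$ inputs and $m$ outputs is an $m\times k$ matrix $A$ of rational functions over $\F$ in the variable $D$, with no pole at $0$. Its \emph{memory} $r$ is the number of state bits of a minimal realization. The message $u$ is a vector of $k$ polynomials of degree less than $N$. The turbo code transmits
\[
u,\qquad Au \bmod D^N,\qquad A\rho(u) \bmod D^N ,
\]
where $\rho$ is a uniformly random permutation of the $kN$ message bits. The rate is
\[
R=\frac{k}{k+2m}.
\]
Periodic puncturing of the parity bits is covered by treating a period as one time step. The models of \cite{Mon} have $k=m=1$ and $A=g_2/g_1$. Such an encoder is \emph{recursive} if $A$ is not a polynomial. Its \emph{free distance} is the least total weight of a nonzero pair of polynomials $(u,Au)$.

The channel $W$ is binary, memoryless and symmetric (BMS), with capacity $C(W)$ and uncoded error probability $P(W)$. We write $\Pt(A,W)$ for the bit error probability of the turbo decoder as given by density evolution, in which $N\to\infty$ first and the number of iterations then tends to infinity; see Eq.~(\ref{DE}). We write $\Pm(A,W)$ for the upper limit, as $N\to\infty$, of the optimal error probability per message bit, averaged over $\rho$. Our main result is the following.

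\begin{theorem}\label{main}
For all $k,m\ge1$ there is $\delta=\delta(k,m)>0$ such that
\[
C(W)\le R+\delta\quad\Longrightarrow\quad \Pt(A,W)\ge\delta
\]
for every $m\times k$ encoder $A$, of any memory, and every BMS channel $W$.
\end{theorem}

The proof is by compactness and gives no value of $\delta$. For the models of \cite{Mon} a different argument, based on the two-flip excitations, gives a number. We have not tried to optimize it.

\begin{theorem}\label{explicit}
Let $k=m=1$, let $A$ be recursive and let $W$ be a BMS channel. If $\Pt(A,W)=0$, then $C(W)\ge \frac13+10^{-44}$.
\end{theorem}

The next result shows that the obstruction comes from the decoder. When the free distance is large, there is a whole interval of capacities in which the code is nearly error free and the turbo decoder learns almost nothing from the parity bits.

\begin{theorem}\label{strong}
Let $k=m=1$. For every $\epsilon>0$ there is $d$ such that, for every encoder $A$ of free distance at least $d$ and every BMS channel $W$:
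\begin{itemize}
\item[(i)] if $C(W)\ge\frac13+\epsilon$, then $\Pm(A,W)\le\epsilon$;
\item[(ii)] if $C(W)\le\frac12-\epsilon$, then $\Pt(A,W)\ge P(W)-\epsilon$;
\item[(iii)] if $C(W)\ge\frac12+\epsilon$, then $\Pt(A,W)\le\epsilon$.
\end{itemize}
\end{theorem}

Finally, the dependence of $\delta$ on the size of $A$ cannot be removed.

\begin{theorem}\label{many}
For all $k,m\ge1$ and $0<\epsilon<1$ there are an integer $M\le 6/\epsilon^2$ and an $Mm\times Mk$ encoder $A$ such that $\Pt(A,W)\le\epsilon$ for every BMS channel with $C(W)\ge R+\epsilon$.
\end{theorem}

It is known that an iterative scheme can approach capacity only if the transfer curves of its components are matched. This is due to Shokrollahi \cite{Sho} and Ashikhmin, Kramer and ten Brink \cite{AKB} on the erasure channel, and to M\'easson, Montanari and Urbanke \cite{MMU} on BMS channels. Two ways of violating the condition are also known. Parity checks of low weight force a gap, but the bounds decay exponentially with the weight \cite{BKLM,SU} and so disappear as the memory grows. Capacity-achieving components have a step for a transfer curve \cite{PSS}. Neither fact excludes a matched sequence of encoders of growing memory. To our knowledge no bound uniform in the memory was known, even on the erasure channel. On the positive side, Jin and McEliece \cite{JM} proved that turbo ensembles have a positive threshold under maximum likelihood decoding. Spatial coupling improves the iterative threshold \cite{MLG}, and combined with repetition it reaches capacity on the erasure channel \cite{Qiu}. Those constructions lie outside our model.

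The paper is organised as follows. In Section~\ref{sec:match} we put the matching condition in a quantitative form: near capacity, a successful decoder moves in very small steps. In Section~\ref{sec:two} we prove Theorem~\ref{explicit}. In Section~\ref{sec:entropy} we show that the entropy of any convolutional code is governed by a code with checks of bounded weight, and in Section~\ref{sec:gap} we deduce Theorem~\ref{main}. Section~\ref{sec:strong} contains the proofs of Theorems~\ref{strong} and~\ref{many}, and Section~\ref{sec:concl} discusses the limits of the results. Three lemmas are proved in Appendices~\ref{app:lemmas} and~\ref{app:map}.

\section{A matching inequality for the decoding algorithm.}\label{sec:match}

A BMS channel $x$ is described by the law of a \emph{reliability} $\mu\in[0,1]$. The receiver gets $\mu$ and the sum of the input and a noise bit $z$, with $\Pr(z=1\mid\mu)=(1-\mu)/2$. Entropies are in bits, and $h_2$ is the binary entropy. Put
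\[
J(\mu)=1-h_2\Big(\frac{1-\mu}2\Big)=\sum_{l\ge1}c_l\mu^{2l},\qquad c_l=\frac1{2l(2l-1)\ln2},
\]
so that $\sum_lc_l=1$ and $c_1>0.72$. We use the quantities
\begin{gather*}
q_l(x)=\E\mu^{2l},\qquad q(x)=q_1(x),\qquad C(x)=1-H(x)=\E J(\mu),\\
B(x)=\E\sqrt{1-\mu^2},\qquad P(x)=\tfrac12\E(1-\mu).
\end{gather*}
We write $xy$ for the channel that gives independent looks through $x$ and $y$, and $x\preceq x'$ if $x$ is a degraded version of $x'$. The following facts are standard \cite[Ch.~4]{RU}. Each $q_l$ is increasing for $\preceq$, $B(xy)=B(x)B(y)$, and
\begin{equation}\label{std}
C\le q,\qquad 2P\le 1-q,\qquad \tfrac12B^2\le 2P\le H\le B\le\sqrt{1-q}.
\end{equation}
The mutual information between the two outputs of $xy$ is
\begin{equation}\label{bracket}
\langle x,y\rangle=\sum_lc_l\,q_l(x)q_l(y)=C(x)+C(y)-C(xy).
\end{equation}
Bayes' rule gives $1-q(Wa)=\E\,(1-\mu_W^2)(1-\mu_a^2)/(1-\mu_W^2\mu_a^2)$. Hence
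\[
q(Wa)=q(W)+\sum_{l\ge1}\E\big[(1-\mu_W^2)^2\mu_W^{2l-2}\big]\,q_l(a).
\]
Keeping the term $l=1$ we get
\begin{equation}\label{qW}
q(Wa')-q(Wa)\ge H(W)^4\,\big(q(a')-q(a)\big)\qquad\text{if } a\preceq a'.
\end{equation}

We also need an identity for finite codes. Let $X$ be a uniform binary vector whose bits are seen through channels $x_i$, with output $Y$. Let $S$ be a linear function of $X$, the syndrome. Then $H(S\mid Y)$ is the entropy of the syndrome of the noise given the reliabilities, and $H(X\mid Y,S)=\sum_iH(x_i)-H(S\mid Y)$. Let $e_i$ be the extrinsic channel, from $X_i$ to $S$ and the outputs $Y_j$, $j\ne i$. It is a BMS channel, and $H(X\mid Y,S)$ is $H(x_ie_i)$ plus a term that does not depend on $x_i$. By (\ref{bracket}),
\begin{equation}\label{one}
\text{replacing $x_i$ by $x_i'$ lowers $H(S\mid Y)$ by }\ \langle x_i',e_i\rangle-\langle x_i,e_i\rangle .
\end{equation}

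Now fix $A$ and $W$. Suppose that the inputs of one encoder are seen through a channel $x$ and its outputs through $W$. Let $z$ and $z'$ be the noise on the inputs and on the outputs. The entropy rates of the syndrome and of the message are
\[
h(x)=\lim_{N\to\infty}\frac1N H(Az+z'\bmod D^N\mid\mu),\qquad F(x)=kH(x)+mH(W)-h(x).
\]
The limit exists, as we check in Section~\ref{sec:entropy}. Clearly $h(x)\le m$ and $0\le F(x)\le kH(x)$.

Run the encoder in its stationary regime, with independent uniform inputs at all times in $\Z$. Choose one of the $k$ input bits at time $0$ uniformly. Let $e(x)$ be the channel from this bit to its index and the observations of all the other bits. Density evolution is the recursion
\begin{equation}\label{DE}
a_{t+1}=e(Wa_t),\qquad \Pt(A,W)=\lim_{t\to\infty}P(Wa_ta_t),
\end{equation}
where $a_0$ is the useless channel. Since $e$ is increasing, $a_t\preceq a_{t+1}$. This is the recursion of \cite{Mon} at $\beta=1$. The number $P(Wa_ta_t)$ is the error probability after $t$ iterations of the windowed turbo decoder, when $N$ and then the window tend to infinity \cite[Ch.~6]{RU}. A finite window can only do worse.

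\begin{lemma}\label{area}
If $x\preceq x'$, then
\[
k\big[\langle x',e(x)\rangle-\langle x,e(x)\rangle\big]\le h(x)-h(x')\le k\big[\langle x',e(x')\rangle-\langle x,e(x')\rangle\big].
\]
\end{lemma}

\begin{proof}
The restrictions of the stationary process to $N$ consecutive times form a linear code. It contains the code started from the zero state with codimension at most $r$, so the two syndrome entropies differ by at most $r$. In the larger code replace $x$ by $x'$ on one input at a time, and use (\ref{one}). Each difference $\langle x',e_i\rangle-\langle x,e_i\rangle$ is increasing in $e_i$. The channel $e_i$ is no better than the extrinsic channel of the infinite chain with $x'$ on the inputs. At distance at least $M$ from the ends, it is no worse than that of a window of radius $M$ with $x$ on the inputs. Divide by $N$, let $N\to\infty$, and then let $M\to\infty$ using martingale convergence.
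\end{proof}

Put $x_t=Wa_t$ and $\Delta=(k+2m)(C(W)-R)$, and define
\begin{align*}
G_t&=kH(Wa_ta_t)-2F(x_t),\\
Q_t&=H(Wa_ta_t)-2H(Wa_ta_{t+1})+H(Wa_{t+1}a_{t+1}).
\end{align*}
Up to a factor, $G_t$ is a potential function of the kind used in \cite{KYMP}.

\begin{lemma}\label{match}
For every $t$ we have $Q_t\ge c_1H(W)^4\big(q(a_{t+1})-q(a_t)\big)^2$, $G_t\le\Delta$, and
\begin{equation}\label{budget}
2\big(m-h(W)\big)+k\sum_{s<t}Q_s\le\Delta+2kH(a_t).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{bracket}),
\[
Q_t=\sum_lc_l\big(q_l(x_{t+1})-q_l(x_t)\big)\big(q_l(a_{t+1})-q_l(a_t)\big).
\]
All terms are nonnegative, and (\ref{qW}) bounds the first one. The lower bound of Lemma~\ref{area} and (\ref{bracket}) give
\[
F(x_t)-F(x_{t+1})\le k\big[H(Wa_ta_{t+1})-H(Wa_{t+1}a_{t+1})\big],
\]
that is, $G_{t+1}\le G_t-kQ_t$. Finally $G_0=\Delta-2(m-h(W))$ and $G_t\ge-2kH(a_t)$.
\end{proof}

\section{Two flips: an explicit gap.}\label{sec:two}

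In this Section $k=m=1$ and $A$ is recursive. Flipping two inputs at distance $j$ flips $\wt((1+D^j)A)$ outputs. Let $d_2$ be the least of these weights for $j\ge1$. We shall see that the decoder can finish slowly only if $d_2$ is small. But a light two-flip codeword is also a light parity check, and this prevents a slow start. Define
\[
\Sigma=\sum_{j\ge1}(5/6)^{\wt((1+D^j)A)} .
\]
With $B(W)$ in place of $5/6$, this is the series in the stability condition of \cite{Mon}.

The series $A$ is eventually periodic, with least period $\omega$ say, and the weight above is finite only if $j=l\omega$. In that case $A$ is eventually $1$ along at least $l$ residue classes modulo $j$. Each of these classes contains a nonzero coefficient of $(1+D^j)A$, so the weight is at least $l$. Therefore
\begin{equation}\label{Sigma}
\Sigma\le\sum_{l\ge1}(5/6)^{\max(l,d_2)}=(d_2+5)(5/6)^{d_2}.
\end{equation}

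We need the two-flip approximation with an error term that does not depend on the memory. We use a theorem of Hassani, Kudekar, Mondelli and Urbanke \cite[Theorem~1]{HKMU}: if the bits of a uniform word of a finite binary linear code are seen through independent BMS channels $x_i$, its conditional entropy does not decrease when each $x_i$ is replaced by the erasure channel with erasure probability $B(x_i)$.

\begin{lemma}\label{cluster}
If $B(W)\le5/6$, then $F(x)\le \Sigma\,B(x)^2+10^8B(x)^3$ for every BMS channel $x$.
\end{lemma}

\begin{proof}
By the theorem just quoted we may erase the inputs with probability $\xi=B(x)$ and the outputs with probability $5/6$. The entropy is then the expected dimension of the space of messages supported on the erased inputs whose output vanishes at the unerased times. We impose this at all times, including those after $N$. This changes the dimension by at most $r$.

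For a finite set $I$ of input times, let $\ell(I)$ be the first unerased time at which $\sum_{t\in I}D^tA$ has a nonzero coefficient, and $\ell(I)=\infty$ if there is none. Almost surely $\ell$ is finite on singletons. A pair $\{t,t'\}$ \emph{collides} if $\ell(\{t\})=\ell(\{t'\})$; its own value of $\ell$ is then larger. An \emph{item} is a singleton or a colliding pair. It is \emph{present} if its elements lie in $[0,N)$ and are erased inputs.

The rank of the erased columns $D^tA$, restricted to the unerased times, is at least the number of distinct finite values of $\ell$ on present items. Let $n_1$ and $n_2$ be the numbers of present singletons and pairs. The singletons give at least $n_1-n_2$ values. Each present pair gives one more, unless it has $\ell=\infty$ or shares a finite value with another present item. Let $n_\infty$ and $n_c$ count the pairs of these two kinds. The dimension to be bounded is then at most $n_\infty+n_c$.

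We have $\E n_\infty\le N\xi^2\Sigma$. A pair and another item with the same finite value involve at least three inputs. Extend the output erasures and the items to all of $\Z$, and let $Z$ be the number of items with $\ell=0$. Translation invariance gives $\E n_c\le N\xi^3\,\E Z^2$.

A singleton $\{t\}$ with $\ell=0$ is determined by the index $j$ such that $0$ is the $j$-th point of the support of $D^tA$. It requires $j-1$ specified erasures. A pair with $\ell=0$ is determined by three indices $j,j',j''$. The collision time is the $j$-th support point of the first column and the $j'$-th of the second, and $0$ is the $j''$-th support point of their sum. This requires at least $\max(j,j',j'')-1$ specified erasures. At most $3n^2$ triples have maximum $n$. By Minkowski's inequality,
\[
(\E Z^2)^{1/2}\le\sum_{n\ge1}(1+3n^2)(5/6)^{(n-1)/2}<10^4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{looks}
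If $H(W)\ge0.66$ and $B(a)\ge10^{-18}$, then $H(Waa)\ge10^{-4}B(a)^2$.
\end{lemma}

\begin{proof}
Let $p_0,p_1$ be the output densities of $a$. Let $\lambda=\ln(p_0/p_1)$, distributed according to the density $\sqrt{p_0p_1}/B(a)$. Then $\lambda$ is symmetric, $2P(a)=B(a)\,\E e^{-|\lambda|/2}$ and $\E e^{|\lambda|/2}\le2/B(a)$. Combining channels adds independent variables $\lambda$. In particular $2P(Waa)\ge2P(W)\cdot2P(aa)$.

By Markov's inequality $\Pr(|\lambda|\le100)\ge\frac12$. Divide $[-100,100]$ into $100$ intervals of length $2$. For independent copies $\lambda,\lambda'$, the variables $\lambda$ and $-\lambda'$ fall in the same interval with probability at least $1/400$. Hence $2P(aa)\ge B(a)^2/(400e)$. By (\ref{std}), $2P(W)\ge H(W)^2/2>1/5$ and $H(Waa)\ge2P(Waa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
We may assume $C(W)\le0.34$. Put $b_t=B(a_t)$. Since $\Pt=0$, (\ref{std}) gives $b_t\to0$ and $H(a_t)\to0$. By Lemma~\ref{match}, each of $2(1-h(W))$, $Q_t$ and $G_t$ is at most $\Delta=3C(W)-1$. In particular $q(W)\ge C(W)\ge1/3$ and $B(W)\le\sqrt{2/3}<5/6$. We show that $\Delta\ge3\cdot10^{-44}$.

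Suppose first that $d_2<90$, and let $j$ attain this weight. Multiplication by $1+D^j$ is a bijection modulo $D^N$. Each coefficient of $(1+D^j)(Az+z')$ is a sum of at most $91$ noise bits, so its entropy is at most $1-c_1q(W)^{91}$. Hence $\Delta\ge2c_13^{-91}>5\cdot10^{-44}$.

Suppose now that $d_2\ge90$. Then $\Sigma\le10^{-5}$ by (\ref{Sigma}). Let $t\ge1$ be the first time at which $b_t\le10^{-13}$. If $b_t\ge10^{-18}$, Lemmas~\ref{cluster} and~\ref{looks} give
\[
\Delta\ge G_t\ge(10^{-4}-4\cdot10^{-5})\,b_t^2\ge6\cdot10^{-41}.
\]
Otherwise $b_t<10^{-5}b_{t-1}$. Since $H(Wa_{t-1}a_t)\le b_{t-1}b_t$, we get
\[
\Delta\ge Q_{t-1}\ge10^{-4}b_{t-1}^2-2b_{t-1}b_t\ge8\cdot10^{-31}.\qedhere
\]
\end{proof}

\section{The entropy of a convolutional code.}\label{sec:entropy}

The previous argument used the fact that a code of rate $1/2$ and its dual have the same low weights. For general $k$ and $m$ we need a different tool. It is modelled on the principle behind \cite{LMP} and Hochman's theorems on self-similar measures \cite{Hoc,Hoc2}: a distribution that is not uniform gains entropy under convolution. We use the principle but none of those results.

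Let $\K=\F((D))$ be the field of formal Laurent series. Consider $n$ streams of bits, each seen through its own BMS channel, and let $z=\sum_{t\ge0}z_tD^t\in\K^n$ be the noise. \emph{In this Section and in Appendix~\ref{app:lemmas} all entropies are conditional on the reliabilities.}

Let $L\subseteq\K^n$ be a subspace, thought of as a space of parity checks, with an ordered basis $\phi_1,\dots,\phi_l$. Let $s_{t,j}$ be the coefficient of $D^t$ in $\phi_j\cdot z$. Order these bits lexicographically in $(t,j)$, and write $s_{<t,j}$ for the bits before $s_{t,j}$. Put
\[
h_j(t)=H(s_{t,j}\mid s_{<t,j}).
\]
Conditioning on $z_0$ turns the process into a shifted copy of itself, plus a known series. Hence $h_j(t)$ increases with $t$ to a limit $h_j$. We call $1-h_j$ the \emph{redundancy} of $\phi_j$ in this ordered basis. Define
\[
h(L)=\sum_jh_j=\lim_{T\to\infty}\frac1TH\big((\phi_j\cdot z)_j\bmod D^T\big).
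\]
This does not depend on the basis, because the new syndrome modulo $D^T$ is a function of the old one modulo $D^{T+O(1)}$. The quantity $h(x)$ of Section~\ref{sec:match} is $h(L)$ for the row space $L$ of $(A,I)$.

For a second subspace $V$ put $h(V\mid L)=h(L+V)-h(L)$. This is the entropy rate of the $V$-syndrome of a uniform word, given its $L$-syndrome and the channel outputs. It is therefore increasing and subadditive in $V$, it does not increase when the channels improve, and it lies between $0$ and $\dim(L+V)-\dim L$. In particular
\begin{equation}\label{trivial}
h(L)\le h(L+V)\le h(V)+\dim(L+V)-\dim V .
\end{equation}
Call $V$ \emph{$w$-sparse} if it is spanned by vectors that each have at most $w$ nonzero coefficients in total. The next theorem says that (\ref{trivial}) is always nearly attained by a sparse subspace.

\begin{theorem}\label{structure}
Fix $n$. For each $i\ge1$ let a subspace $L_i\subseteq\K^n$ and $n$ BMS channels be given. There are an integer $w$, a subsequence, and $w$-sparse subspaces $V_i$ such that, along the subsequence,
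\[
h(L_i)=h(V_i)+\dim(L_i+V_i)-\dim V_i+o(1).
\]
In particular $h(V_i\mid L_i)\to0$.
\end{theorem}

The proof rests on two lemmas, which are proved in Appendix~\ref{app:lemmas}. For finite $E\subset\Z_{\ge0}$ put $z_E=\sum_{t\in E}z_tD^t$, and let $H(Lz_E)$ be the entropy of the whole vector of series $(\phi_j\cdot z_E)_j$.

\begin{lemma}\label{balance}
Let $\dim L=l\ge1$ and $c>0$. If $h(L)-h(L')\le1-c$ for every hyperplane $L'\subset L$, then $L$ has an ordered basis in which all redundancies are at least $c\,6^{-l}$.
\end{lemma}

\begin{lemma}\label{local}
For all $n$ and $\gamma,\eta>0$ there is $M$ with the following property, whatever the channels. If $L\subseteq\K^n$ has an ordered basis in which all redundancies are at least $\gamma$, then $H(Lz_E)\le|E|(h(L)+\eta)$ for some $E$ with $1\le|E|\le M$.
\end{lemma}

We also need the reverse inequality, which holds for every subspace $V$ and every finite nonempty $E$:
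\begin{equation}\label{shearer}
|E|\,h(V)\le H(Vz_E).
\end{equation}
Indeed, the entropy of the $V$-syndrome of $z_I$ modulo $D^T$ is an increasing submodular function of $I$, because it is the entropy of a sum of independent variables \cite{Mad}. Only $T+O(1)$ times affect this syndrome. They are covered exactly $|E|$ times by $T+O(1)$ translates of $E$. Shearer's inequality for submodular functions gives (\ref{shearer}).

\begin{proof}[Proof of Theorem \ref{structure}]
Let $l$ be the least integer such that, along some subsequence, there are $l$-dimensional subspaces $L_i'\subseteq L_i$ with
\[
h(L_i)=h(L_i')+\dim L_i-l+o(1).
\]
If $l=0$ take $V_i=0$. Otherwise, by the minimality of $l$, there is $c>0$ such that $L_i'$ satisfies the hypothesis of Lemma~\ref{balance} for all large $i$.

Let $U_i(v)$ be the span of the vectors orthogonal to $L_i'$ that have at most $v$ nonzero coefficients. Pass to a diagonal subsequence along which $\dim U_i(v)$ is eventually constant for each $v$. These constants increase with $v$ and are at most $n$, so they do not change after some $v_0$. Put $V_i=U_i(v_0)^\perp\supseteq L_i'$. By Cramer's rule $V_i$ is $w$-sparse with $w=nv_0^n$.

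Fix $\eta>0$. Lemmas~\ref{balance} and~\ref{local} give sets $E_i$, of size bounded by some $M$ independent of $i$, with $H(L_i'z_{E_i})\le|E_i|(h(L_i')+\eta)$. For large $i$ we have $U_i(nM)\subseteq U_i(v_0)$. A vector supported on the times $E_i$ is then orthogonal to $L_i'$ exactly when it is orthogonal to $V_i$. Hence $H(V_iz_{E_i})=H(L_i'z_{E_i})$, and (\ref{shearer}) gives $h(V_i)\le h(L_i')+\eta$. Also $\dim(L_i+V_i)-\dim V_i\le\dim L_i-l$. Since $\eta$ is arbitrary, these two bounds and (\ref{trivial}) prove the theorem.
\end{proof}

\section{The gap for a general encoder.}\label{sec:gap}

We prove Theorem~\ref{main}. If the decoder moves in very small steps, the syndrome entropy can decrease only quadratically at the start of decoding. We shall find a check of bounded weight which makes it decrease linearly.

Suppose that the theorem fails. There are then encoders $A_i$ and channels $W_i$ with $C(W_i)\le R+o(1)$ and $\Pt(A_i,W_i)\to0$. We drop the index $i$, and $o(1)$ refers to $i\to\infty$. Since $B(W)\ge H(W)\ge1-R-o(1)$, (\ref{std}) gives times $t_i$ with $H(a_{t_i})\to0$. By Lemma~\ref{match}, $C(W)\to R$, and $q(a_t)$ rises from $0$ to $1-o(1)$ in steps that are uniformly $o(1)$.

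For $\tau\in\{\frac12,\frac14,\frac18,\dots\}$ let $a^\tau$ be the first $a_t$ with $q(a_t)\ge\tau$, and put $x^\tau=Wa^\tau$. Then
\[
q(a^\tau)\to\tau,\qquad q(e(x^\tau))\to\tau,\qquad x^{\tau/2}\preceq x^\tau .
\]
By (\ref{qW}),
\begin{equation}\label{move}
q(x^\tau)-q(x^{\tau/2})\ge\tfrac12(1-R)^4\tau+o(1).
\end{equation}
Moreover $C(x^\tau)-C(x^{\tau/2})\le C(a^\tau)\le\tau+o(1)$. Let $L$ be the row space of $(A,I)$. Write $h^\tau$ for the entropy rate when the inputs are seen through $x^\tau$ and the outputs through $W$. Lemma~\ref{area}, the expansion (\ref{bracket}) and $q_l\le q$ give
\begin{equation}\label{quadratic}
\tfrac14kc_1(1-R)^4\tau^2+o(1)\le h^{\tau/2}(L)-h^\tau(L)\le k\tau^2+o(1).
\end{equation}

\medskip\noindent\emph{Sparse checks at each scale.}
Apply Theorem~\ref{structure} for each $\tau$ and take a diagonal subsequence. We obtain $w_\tau$-sparse subspaces $V^\tau$, with $w_\tau$ independent of $i$, such that
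\[
h^\tau(L)=h^\tau(V^\tau)+\dim(L+V^\tau)-\dim V^\tau+o(1),\qquad h^\tau(V^\tau\mid L)\to0 .
\]
For large $i$, some vector of $V^\tau$ involves an input stream. Otherwise $h^{\tau/2}(V^\tau)=h^\tau(V^\tau)$, and (\ref{trivial}) would give $h^{\tau/2}(L)\le h^\tau(L)+o(1)$, contrary to (\ref{quadratic}).

\medskip\noindent\emph{One check for all scales.}
The weights $w_\tau$ might grow as $\tau\to0$. We remove this difficulty using the finiteness of $k+m$. For $\tau'\le\tau$ let $Z(\tau,\tau')$ be the sum of the $V^\sigma$ with $\tau'\le\sigma\le\tau$. Since $x^\sigma\preceq x^\tau$ for these $\sigma$, we have
\begin{equation}\label{decodable}
h^\tau\big(Z(\tau,\tau')\mid L\big)\le\sum_\sigma h^\sigma(V^\sigma\mid L)\to0 .
\end{equation}
Pass to a diagonal subsequence along which every $\dim Z(\tau,\tau')$ is eventually constant, and let $d(\tau)$ be the largest of these constants as $\tau'$ varies. It does not increase as $\tau$ decreases, so it is constant for $\tau\le\tau_0$, say.

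Given $\tau\le\tau_0$, choose $\tau'$ attaining $d(\tau)$. For large $i$ the space $Z(\tau,\tau')$ is contained in $Z(\tau_0,\tau')$, whose dimension is at most $d(\tau_0)=d(\tau)$. The two spaces are thus equal, and $V^{\tau_0}\subseteq Z(\tau,\tau')$.

Choose $\phi\in V^{\tau_0}$ that involves an input stream and has at most $w=w_{\tau_0}$ nonzero coefficients. Put $\Phi=\K\phi$. By (\ref{decodable}), $h^\tau(\Phi\mid L)\to0$ for \emph{every} $\tau\le\tau_0$.

\medskip\noindent\emph{The contradiction.}
For $\tau\le\tau_0$ it follows that
\begin{align*}
h^{\tau/2}(L)-h^\tau(L)&=h^{\tau/2}(L+\Phi)-h^\tau(L+\Phi)+o(1)\\
&\ge h^{\tau/2}(\Phi)-h^\tau(\Phi)+o(1),
\end{align*}
where the inequality is $h^{\tau/2}(L\mid\Phi)\ge h^\tau(L\mid\Phi)$.

Consider the finite system of checks given by $\phi\cdot z\bmod D^T$. At least $T-O(1)$ input bits occur in one of these checks. Each check has at most $w$ bits, all seen through channels at least as good as $W$. The extrinsic channel $e$ of such an input bit therefore has $q(e)\ge q(W)^{w-1}\ge R^{w-1}+o(1)$. Replace $x^{\tau/2}$ by $x^\tau$ one input at a time. By (\ref{one}) and (\ref{move}),
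\[
h^{\tau/2}(\Phi)-h^\tau(\Phi)\ge\tfrac12c_1R^{w-1}(1-R)^4\,\tau+o(1).
\]
Comparing with (\ref{quadratic}) and letting $i\to\infty$, we find
\[
\tfrac12c_1R^{w-1}(1-R)^4\le k\tau\qquad\text{for all }\tau\le\tau_0 .
\]
This is impossible, since $w$ does not depend on $\tau$. Theorem~\ref{main} is proved. \qed

\section{Strong encoders.}\label{sec:strong}

Call an $m\times k$ encoder \emph{$\eta$-optimal} if, for all BMS channels $x$ and $W$,
\[
F(x)\le\max\{0,\,kH(x)-mC(W)\}+\eta .
\]
Equivalently, $h(x)\ge\min\{m,\,kH(x)+mH(W)\}-\eta$.

\begin{lemma}\label{exist}
Let $\eta>0$. There are $\eta$-optimal encoders of every size. For $k=m=1$, every encoder of sufficiently large free distance is $\eta$-optimal.
\end{lemma}

\begin{proof}
Let $n=k+m$ and $\dim L=m$. Suppose that $\dim(L+V)=\min\{n,m+\dim V\}$. Then the right hand side of (\ref{trivial}) is at least $\min\{m,h(\K^n)\}$, and $h(\K^n)=kH(x)+mH(W)$.

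If $k=m=1$, this condition holds for every $V\ne L$. The polynomial vectors in $L$ are those of the form $(Au,u)$, so $L$ is not $w$-sparse when the free distance exceeds $w$. Theorem~\ref{structure}, applied to a sequence of supposed counterexamples with free distance tending to infinity, proves the second assertion.

For the first assertion take a matrix $A$ of power series that are algebraically independent over $\F(D)$. The row space $L$ of $(A,I)$ is in general position with respect to every subspace defined over $\F(D)$, so the condition holds for every sparse $V$. Theorem~\ref{structure} and (\ref{trivial}) give $h(L)=\min\{m,h(\K^n)\}$ for all $x$ and $W$. The functions $T^{-1}H(Az+z'\bmod D^T\mid\mu)$ increase with $T$ to this limit. They and the limit are continuous on the compact space of pairs of reliability laws. By Dini's theorem, for some $T$ the error is at most $\eta$ for all $x$ and $W$. Any encoder that agrees with $A$ modulo $D^T$ is then $\eta$-optimal.
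\end{proof}

The transfer curve of such an encoder is nearly a step, as in \cite{PSS}.

\begin{lemma}\label{step}
Let $A$ be $\eta$-optimal and $0<\zeta<1$.
\begin{itemize}
\item[(a)] If $H(x)\le\frac mkC(W)-\zeta$, then $C(x)\big(1-q(e(x))\big)\le\eta/\zeta$.
\item[(b)] If $H(x)\ge\frac mkC(W)+\zeta$, then $c_1\big(1-q(x)\big)\,q(e(x))\le\eta/\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $x^-$ erase the output of $x$ with probability $\zeta$. Then $F(x^-)\le\eta$, while Lemma~\ref{area} gives
\[
F(x^-)-F(x)\ge k\zeta\big[C(x)-\langle x,e(x)\rangle\big]\ge k\zeta\,C(x)\big(1-q(e(x))\big).
\]
For (b), let $x^+$ reveal the input with probability $\zeta$ and otherwise act as $x$. Then $h(x^+)\ge m-\eta$, while Lemma~\ref{area} gives $h(x)-h(x^+)\ge k\zeta c_1(1-q(x))\,q(e(x))$.
\end{proof}

The following bound is proved in Appendix~\ref{app:map}.

\begin{lemma}\label{maplemma}
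Let $k=m=1$, let $A$ be $\eta$-optimal and let $C(W)=1/3$. If $Y$ is the channel output for the whole turbo code, then $\limsup_N N^{-1}H(u\mid Y,\rho)\le2\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{strong}]
We may assume $\epsilon<1/2$. By Lemma~\ref{exist}, choose $d$ so that $A$ is $\eta$-optimal with $\eta=\epsilon^3/8$.

(i) Erase each channel output with probability $\zeta$, where $\zeta C(W)=C(W)-\frac13\ge\epsilon$. The capacity becomes $1/3$. Now restore the erased systematic outputs one at a time. If bit $i$ has current extrinsic channel $e$, restoring it lowers the entropy of $u$ by $C(W)-\langle W,e\rangle\ge C(W)(1-q(e))$. By (\ref{std}) this is at least $2C(W)P_i$, where $P_i$ is the optimal error probability of bit $i$ given all the outputs. Summing over $i$ and using Lemma~\ref{maplemma}, we get $2\epsilon\Pm\le2\eta$.

(ii) Suppose $q(a_t)\le\epsilon^2$. Then $H(x_t)\ge H(W)-C(a_t)\ge\frac12\ge C(W)+\epsilon$, and $1-q(x_t)\ge\frac14$. Lemma~\ref{step}(b) gives $q(a_{t+1})\le4\eta/(c_1\epsilon)\le\epsilon^2$. So $q(a_t)\le\epsilon^2$ for all $t$. The output of $a_t$ is then within total variation $\epsilon/2$ of one that is independent of the input. Hence $P(Wa_ta_t)\ge P(W)-\epsilon$.

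(iii) Lemma~\ref{step}(a) with $x=W$ gives $1-q(a_1)\le2\eta/\epsilon$, and so $\Pt\le P(a_1)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
Put $K=\lceil2/\epsilon\rceil-1$, $M=K(K+1)\le6/\epsilon^2$, $\theta=1/(2M)$ and $\eta=R\theta^3$. Let $A$ be the direct sum of $K$ encoders that are $\eta$-optimal, the $j$-th having $k'=k(K+1)$ inputs and $m_j=2mj$ outputs. There are $Mk$ inputs and $Mm$ outputs in all. For $t\ge1$ the channel $a_t$ is the uniform mixture of the $K$ extrinsic channels of the summands.

Say that a summand is \emph{decoded} once its extrinsic channel has entropy at most $\theta$. It then stays decoded. Suppose that the summands $j+1,\dots,K$ are decoded at time $t$. Then
\[
H(x_t)\le\frac jK(1-R-\epsilon)+\theta,\qquad \frac{m_j}{k'}\,C(W)\ge\frac j{K+1}(1-R).
\]
The second bound exceeds the first by $j[\epsilon(K+1)-(1-R)]/M-\theta\ge\theta$. By Lemma~\ref{step}(a), the extrinsic channel of summand $j$ at time $t+1$ has $1-q\le\eta/(R\theta)=\theta^2$. So it is decoded, by (\ref{std}). After $K$ iterations $H(a_K)\le\theta\le\epsilon$.
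\end{proof}

\section{Conclusion.}\label{sec:concl}

With identical encoders of a fixed size and a uniformly random interleaver, no choice of generator polynomials brings turbo decoding arbitrarily close to capacity. For the models of \cite{Mon} the reason is simple. The end of the decoding can be matched only if there are light two-flip excitations, and the beginning only if there are none. When the free distance is large, Theorem~\ref{strong} shows that the decoder is trapped, as in the second scenario proposed in \cite{Mon}, over nearly the whole interval $\frac13<C(W)<\frac12$.

Several questions remain. The constant of Theorem~\ref{explicit} is surely far from the truth, and we do not know the best threshold for any size. Theorems~\ref{strong} and~\ref{many} give arbitrarily small bit error probability, and do not assert that it vanishes for a fixed encoder. We have not determined the order of the transition for the four-state code simulated in \cite{MS}. Finally, we have not treated unequal encoders, structured interleavers, or a number of iterations that grows with the block length.

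\appendix

\section{Redundancy and locality.}\label{app:lemmas}

The \emph{bias} of a bit $b$ is the conditional expectation of $(-1)^b$. A bit of bias $\alpha$ has entropy $1-J(\alpha)$, and $J(\alpha)\ge c_1\alpha^2$.

\begin{proof}[Proof of Lemma \ref{balance}]
Write $\kappa(\phi)$ for the redundancy of $\phi$ in the current ordered basis. We use two moves.

A \emph{rotation} replaces $(\phi_1,\dots,\phi_{l-1},\psi)$ by $(D\psi,\phi_1,\dots,\phi_{l-1})$. The ordered sequence of syndrome bits is the same, so the redundancies are only permuted.

An \emph{exchange} replaces two adjacent vectors $(\psi,\phi)$ by $(\phi',\psi)$, where $\phi'$ is whichever of $\phi$ and $\phi+\psi$ gives the larger $\kappa(\phi')$. The other redundancies do not change, and neither does the sum of these two. The redundancy of $\psi$ does not decrease, since its bits are conditioned on more. We claim that
\begin{equation}\label{exchange}
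\kappa(\phi')\ge\tfrac14\big(\kappa(\phi)-\kappa(\psi)\big),
\end{equation}
where the right hand side is computed before the move. At a given time, let $\alpha_1,\alpha_2,\alpha_3$ be the biases of the bits of $\psi$, $\phi$ and $\phi+\psi$, given the bits that precede the pair. Shannon entropy is at least collision entropy, so the entropy of the pair falls short of $2$ by at most
\[
\log_2(1+\alpha_1^2+\alpha_2^2+\alpha_3^2)\le2\big(J(\alpha_1)+J(\alpha_2)+J(\alpha_3)\big).
\]
Averaging and letting the time tend to infinity gives $\kappa(\psi)+\kappa(\phi)\le2\kappa(\psi)+4\kappa(\phi')$, which is (\ref{exchange}).

We show by induction on $i\le l$ that some ordered basis has $i$ redundancies of at least $c\,6^{-i}$. Let $i<l$ and $\gamma=c\,6^{-i-1}$. Mark $i$ vectors of redundancy at least $6\gamma$, and let $\psi$ be an unmarked vector. Move $\psi$ repeatedly: rotate if it is last, and otherwise exchange it with its successor, which keeps its mark if it has one. Stop as soon as $\kappa(\psi)\ge\gamma$.

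Suppose that the process stops. If no move was made there is nothing to prove. Otherwise, before the last exchange the other vectors have lost in total what $\psi$ has gained, which is less than $\gamma$. So each marked vector still has redundancy at least $5\gamma$. After the last exchange it has at least $\gamma$, by (\ref{exchange}). This completes the induction step.

Suppose that the process never stops. After the $M$-th rotation the basis is $(D^M\psi,\phi_1^M,\dots,\phi_{l-1}^M)$, where $\psi$ is the original vector and $\phi_j^{M+1}-\phi_j^M\in\{0,D^M\psi\}$. The vectors $\phi_j^M$ therefore converge in $\K^n$ to an ordered basis of a hyperplane $L'\subset L$. Let $h'_j(t)$ be the conditional entropies for this basis.

Fix $t$. For large $M$, the bits of $D^M\psi\cdot z$ vanish up to time $t$, and the bits of $\phi_j^M\cdot z$ up to time $t$ agree with their limits. Conditional entropies increase with time, so
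\[
\sum_{j<l}h_j'(t)\le\sum_{j<l}\big(1-\kappa(\phi_j^M)\big)=h(L)-1+\kappa(D^M\psi)<h(L)-1+\gamma .
\]
Letting $t\to\infty$ gives $h(L)-h(L')\ge1-\gamma>1-c$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Fix $\theta>0$ with $n\theta+n\sqrt{\theta/\gamma}\le\eta$.

\medskip\noindent\emph{Choice of $E$.}
There is an increasing function $f$, depending only on $\theta$, such that for every finite $K\subset\Z$ containing $0$ some nonempty $E\subset\Z_{\ge0}$ satisfies
\[
|E|\le f(|K|),\qquad|E+K|\le(1+\theta)|E| .
\]
Indeed, the $i$-fold sumset of $K$ has at most $(i+1)^{|K|}$ elements, so it cannot grow by a factor $1+\theta$ at every step up to a large $i$. Take a translate of the first one that does not.

For finite $K\subset\Z$ define
\[
g_j(K)=\lim_{T\to\infty}H\big(s_{T,j}\mid s_{<T,j},\,z_{T-K}\big),\qquad g(K)=\sum_jg_j(K).
\]
The limits exist by the argument used for $h_j(t)$. Each $g_j$ decreases with $K$, and $0\le g\le n$. Start from $K=\{0\}$. As long as some $K'$ with $|K'|\le f(|K|)$ satisfies $g(K\cup K')<g(K)-\theta$, replace $K$ by $K\cup K'$. This stops after at most $n/\theta$ steps. We obtain a set $K$, of size bounded in terms of $n$ and $\theta$, such that
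\begin{equation}\label{saturated}
g_j(K)-g_j(K\cup K')\le\theta\qquad\text{for all $j$ and all }|K'|\le f(|K|).
\end{equation}
Choose $E$ for this $K$. Let $v_{t,j}$ be the coefficient of $D^t$ in $\phi_j\cdot z_E$. Then $s=v+s'$, where $s'$ is the syndrome of the noise outside $E$, and
\begin{equation}\label{chain}
H(Lz_E)=\sum_{t,j}H(v_{t,j}\mid v_{<t,j}).
\end{equation}

\medskip\noindent\emph{Times in $E+K$.}
Conditioning on $s'$ shows that $H(v_{t,j}\mid v_{<t,j})\le h_j(t)\le h_j$. These times therefore contribute at most $(1+\theta)|E|\,h(L)$ to (\ref{chain}).

\medskip\noindent\emph{The other times.}
Let $t\notin E+K$, and put $K'=t-E$, which is disjoint from $K$. The term $(t,j)$ of (\ref{chain}) is unchanged if $t$ and $E$ are translated together. So we may take $t=T$ as large as we like, and $E=T-K'$.

Let $\alpha$ be the bias of $v_{T,j}$ given $v_{<T,j}$. Let $\beta$ be the bias of $s'_{T,j}$ given $s'_{<T,j}$ and $z_{T-K}$. The first depends only on the noise and reliabilities in $E$, and the second only on those outside $E$. Thus $\alpha$ and $\beta$ are independent. We have
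\begin{align*}
H(s_{T,j}\mid s_{<T,j},z_{T-K})&\ge H(s_{T,j}\mid v_{<T,j},s'_{<T,j},z_{T-K})=1-\E J(\alpha\beta),\\
H(s_{T,j}\mid s_{<T,j},z_{T-K},z_E)&=1-\E J(\beta).
\end{align*}
The second line is at most $h_j$, so $\E J(\beta)\ge\gamma$. Since $J(\alpha\beta)\le\alpha^2J(\beta)$, the first line exceeds the second by at least $\gamma\,\E(1-\alpha^2)$. The law of $\alpha$ does not depend on $T$. Letting $T\to\infty$ and using (\ref{saturated}), we get $\E(1-\alpha^2)\le\theta/\gamma$. Hence
\[
H(v_{t,j}\mid v_{<t,j})\le\E\sqrt{1-\alpha^2}\le\sqrt{\theta/\gamma}.
\]

The bits $v_{t,j}$ are linear forms in the $n|E|$ bits of $z_E$. All but $n|E|$ of them are linear combinations of their predecessors, and contribute nothing to (\ref{chain}). Therefore
\[
H(Lz_E)\le(1+\theta)|E|\,h(L)+n|E|\sqrt{\theta/\gamma}\le|E|\big(h(L)+\eta\big).\qedhere
\]
\end{proof}

\section{On the entropy of the whole turbo code.}\label{app:map}

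We prove Lemma~\ref{maplemma}. The second encoder is replaced, block by block, by a channel that reveals half of the message bits. This is an interpolation in the spirit of \cite{Int}, combined with the pinning argument of \cite{Pin}. All entropies are conditional on $\rho$, and $H(W)=2/3$.

Let $nF_n(x)$ be the entropy of $n$ message bits, encoded from the zero state, with the inputs seen through $x$ and the outputs through $W$. In a long chain, blocks of length $n$ are independent given the states at their ends. Hence $F_n(x)\le F(x)+r/n$. Since $A$ is $\eta$-optimal,
\begin{equation}\label{blockinfo}
H(x)-F_n(x)\ge\min\{H(x),\tfrac13\}-\eta-r/n .
\end{equation}

Fix integers $n,\Theta$ and a number $0<\lambda<1$. Divide the time of the second encoder into blocks of length $n$. Keep the outputs of the first $b=\lfloor(1-\lambda)N/n\rfloor$ blocks and discard the rest. Give the receiver the state at the start of each kept block, at a cost of at most $rb$ bits. By channel symmetry it can then compute $Z_j$, the output of $W$ for the zero-state response to the message bits of block $j$. Also reveal the last $\theta$ inputs of the second encoder, with $\theta$ uniform in $\{0,\dots,\Theta-1\}$. We call these bits \emph{pinned}. Let $Y^*$ consist of the systematic observations, the parity observations of the first encoder, and the pinned bits. Then
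\begin{equation}\label{cut}
H(u\mid Y)\le H(u\mid Y^*,Z_1,\dots,Z_b)+rN/n+\Theta .
\end{equation}

Let $Z_j'$ reveal each message bit of block $j$ independently with probability $1/2$. We replace $Z_j$ by $Z_j'$ for $j=1,\dots,b$ in turn. At step $j$ let $\Gamma$ consist of $Y^*$ and the current observations of the other blocks, together with the positions of those blocks and of the pinned bits. Let $\Omega$ be the set of positions outside the other blocks, so that $|\Omega|\ge\lambda N$. The pinned positions, followed by the positions of block $j$, are the beginning of a uniformly random ordering of $\Omega$. Below, $o(1)$ tends to zero, uniformly in $j$, when $N\to\infty$ and then $\Theta\to\infty$.

Let $\varphi(i)$ be the conditional entropy of the $(i+1)$-th bit of this ordering, given the first $i$ bits and the unpinned observations in $\Gamma$. By exchangeability $\varphi$ is nonincreasing, with values in $[0,1]$. The expected relative entropy between the posterior law of block $j$ given $\Gamma$ and the product of its marginals is
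\[
\E\sum_{i<n}\big(\varphi(\theta)-\varphi(\theta+i)\big)\le n^2/\Theta .
\]
By Pinsker's inequality and the continuity of entropy, we may replace this posterior by the product of its marginals when computing the information carried by $Z_j$. The error is $o(1)$.

Let $x_\Gamma$ be the BMS channel whose reliability law is the empirical law of the absolute posterior biases, given $\Gamma$, of the unpinned bits in $\Omega$. Given $\Gamma$, the positions of block $j$ are sampled without replacement from these bits. Sampling with replacement instead costs $o(1)$. The signs of the biases do not matter, by linearity and channel symmetry. Therefore
\begin{align*}
I(u;Z_j\mid\Gamma)&=n\,\E\big[H(x_\Gamma)-F_n(x_\Gamma)\big]+o(1),\\
I(u;Z_j'\mid\Gamma)&\le\tfrac n2\,\E H(x_\Gamma).
\end{align*}

Let $\iota_i=-\log_2\Pr(u_i\mid Y_{0,i})$, where $Y_{0,i}$ is the systematic observation of $u_i$. The $\iota_i$ are independent, with mean $2/3$ and bounded variance, and they are independent of $\rho$ and $\theta$. By Gibbs' inequality, $H(x_\Gamma)$ is at most the conditional expectation, given $\Gamma$, of their average over the unpinned part of $\Omega$. Hence $\E\,(H(x_\Gamma)-\frac23)_+=o(1)$. For $0\le y\le\frac23$ we have $\min\{y,\frac13\}\ge y/2$. Thus (\ref{blockinfo}) gives
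\[
I(u;Z_j\mid\Gamma)\ge I(u;Z_j'\mid\Gamma)-n\eta-r-o(1).
\]
Summing over $j$,
\[
H(u\mid Y^*,Z_1,\dots,Z_b)\le H(u\mid Y^*,Z_1',\dots,Z_b')+N\big(\eta+r/n+o(1)\big).
\]

Finally, drop the pinned bits, and reveal with probability $1/2$ each of the message bits outside the kept blocks, at a cost of at most $\lambda N+n$ bits. What remains is the first encoder, with its inputs seen through a channel $x$ of entropy $H(W)/2=1/3$. Its entropy is $NF(x)+o(N)$, and $F(x)\le\eta$. Together with (\ref{cut}) this gives
\[
\limsup_{N\to\infty}N^{-1}H(u\mid Y)\le2\eta+2r/n+\lambda .
\]
Let $n\to\infty$ and $\lambda\to0$. \qed

\end{document}
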